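# Truncating the Conjugate Coefficient Can Destroy Linear Convergence for Functions with Non-Lipschitz Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MPRP method of Li, Ni and Zhang handles non-Lipschitz gradients by truncating the PRP coefficient at $\kappa\|g_{k+1}\|/\|d_k\|$. We show that, with exact line search, this truncation can cause an exponential slowdown on their own test model, least squares with penalty $\|x\|_p^p$, $1<p<2$. First, take any $\kappa>0$ and any instance in two or more variables whose solution has exactly one zero coordinate. Then the error of MPRP has exact order $k^{-2(p-1)/(2-p)}$ from a nonempty open set of starting points. Second, if such an instance has two variables and orthogonal columns, $p>1+\log_52\approx1.431$ and $\kappa>1$, then every run that does not terminate finitely has this order. The untruncated methods converge linearly on all two-variable instances. Third, for $\kappa>1$, restarting instead of truncating keeps the angle condition and gives linear convergence in every dimension when at most one coordinate of the solution is zero.

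**Keywords:** nonlinear conjugate gradient · angle condition · lower bound · non-Lipschitz gradient

## 1 Introduction

We study the regression problem
$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|Ax-b\|^2+\tfrac\lambda2\|x\|_p^p,\qquad \lambda>0,\quad 1<p<2. \tag{1}$$
It has a unique solution $x^*$. The gradient is continuous, but it is not Lipschitz near $x^*$ if a coordinate of $x^*$ is zero. With $g_k=\nabla f(x_k)$ and $d_0=-g_0$, a nonlinear conjugate gradient (NCG) method computes
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k .$$
We write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $E_k=f(x_k)-f(x^*)$. A run is *infinite* if no iterate equals $x^*$. It *converges linearly* if it terminates or $E_k\le C\varrho^k$ for some $\varrho<1$.

### 1.1 The step length

The standard Wolfe conditions [2], with $0<\rho<\sigma<1$, are
$$f(x_{k+1})\le f(x_k)+\rho\langle g_k,s_k\rangle,\qquad \langle g_{k+1},s_k\rangle\ge\sigma\langle g_k,s_k\rangle. \tag{2}$$
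Li, Ni and Zhang [1] regard exact minimization along $d_k$ as the ideal step and approximate it by interpolation. Except in Proposition 3.1, **we use exact line search throughout**. On (1) the exact step satisfies (2) whenever $\rho\le(p-1)/4$. This includes the values $p=1.5$ and $\rho=0.1$ used in [1].

### 1.2 The search direction

The PRP coefficient [3] is $\beta_k^{\rm PRP}=\langle g_{k+1},y_k\rangle/\|g_k\|^2$, and PRP+ [4] takes its positive part. The PRP-Y method [5] and the MPRP method [1] contain a correction proportional to $\langle g_{k+1},d_k\rangle$, which vanishes for exact steps. PRP-Y then coincides with PRP+, and
$$\beta_k^{\rm MPRP}=\min\Big\{\max\{\beta_k^{\rm PRP},0\},\ \frac{\kappa\|g_{k+1}\|}{\|d_k\|}\Big\}.$$
The purpose of the truncation is the adequate descent condition
$$\langle g_k,d_k\rangle\le-\mu\|g_k\|\|d_k\|,\qquad \mu>0, \tag{3}$$
on which the convergence analysis of [1] rests. No rate is given there. In the experiments of [1] on (1), the truncation brings no visible gain, and the authors ask why. They conjecture that the untruncated methods converge to points near which the gradient is Lipschitz.

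Several earlier results are related. Das Gupta et al. [6] study the worst case of PRP for Lipschitz gradients. Chen, Kelley and Wang [7] give polynomial complexity bounds for gradient methods on strongly convex functions with Hölder gradient. Zigzagging is classical for steepest descent [8], and Asl and Overton [9] analyze it at a nonsmooth valley. Quasi-Newton methods with exact line search converge linearly on particular nonsmooth functions of two variables [10, 11]. Luenberger [12] showed that suitably restarted conjugate gradients remove the effect of a few large Hessian eigenvalues. We know of no earlier lower bound for MPRP on (1), and of no linear rate for an NCG method at a non-Lipschitz solution of (1).

### 1.3 Our contribution

We compare MPRP with the untruncated methods and with the restarted formula
$$\beta_k^{\rm RPRP}=\begin{cases}\beta_k^{\rm PRP},&0\le\beta_k^{\rm PRP}\le\kappa\|g_{k+1}\|/\|d_k\|,\\ 0,&\text{otherwise.}\end{cases}$$
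Restarting after a failed test on the direction is a known safeguard; see [13, 14]. With exact line search, we prove the following.

- If $n\ge2$ and $x^*$ has exactly one zero coordinate, MPRP has $E_k\asymp k^{-2(p-1)/(2-p)}$ from a nonempty open set of starting points (Theorem 3.3). This is the slowest order allowed by (2) and (3).
- If also $n=2$, the columns of $A$ are orthogonal, $p>1+\log_52$ and $\kappa>1$, then *every* infinite run has this order (Theorem 5.4). This covers the parameters $p=1.5$, $\kappa=10$ of [1].
- PRP, PRP+ and PRP-Y converge linearly on every instance with $n=2$ (Theorem 5.1). In this setting they need no Lipschitz neighborhood of the solution.
- For $\kappa>1$, RPRP converges linearly in every dimension if $x^*$ has at most one zero coordinate. More generally, on a class of strongly convex functions with one non-Lipschitz term, its rate does not depend on that term (Theorem 4.1). On the same class MPRP can be arbitrarily slow (Proposition 5.3).

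Section 2 collects facts about exact steps. Sections 3 and 4 treat MPRP and RPRP in any dimension. Section 5 compares the methods in two variables, and Section 6 concludes.

## 2 The formulas for $\beta_k$ under exact line search

Put
$$\theta=p-1,\qquad \gamma=\frac{2-p}{2(p-1)},\qquad \delta=\operatorname{arccot}\kappa\in(0,\pi/2),\qquad \hat z=z/\|z\|.$$
The letters $c,C$ denote positive constants that do not depend on $k$, and $\asymp$ denotes equality up to such constants. We call $d_{k+1}$, and step $k+1$, *conjugate* if $\beta_k=\beta_k^{\rm PRP}$, and *truncated* if $\beta_k=\kappa\|g_{k+1}\|/\|d_k\|$.

**Lemma 2.1.** *With exact line search:*

(a) *$\langle d_k,y_k\rangle=-\langle d_k,g_k\rangle=\|g_k\|^2$, and a conjugate $d_{k+1}$ is orthogonal to $y_k$.*

(b) *The angle between $d_k$ and $d_{k+1}$ has cotangent $\beta_k\|d_k\|/\|g_{k+1}\|$. For $\beta_k^{\rm PRP}$ this number is $\langle\hat g_{k+1},y_k\rangle/\langle\hat d_k,y_k\rangle$, which equals $\|g_{k+1}\|/\|g_k\|$ when $d_k=-g_k$.*

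(c) *A truncated direction satisfies $\hat d_{k+1}=\cos\delta\,\hat d_k-\sin\delta\,\hat g_{k+1}$. Both MPRP and RPRP satisfy (3) with $\mu=\sin\delta$.*

*Proof.* Each statement follows by substitution, since $d_{k+1}=-g_{k+1}+\beta_kd_k$ is an orthogonal decomposition. ∎

Thus the truncation forces the direction to turn by at least $\delta$ at every step.

Let $\varphi(t)=\frac\lambda2|t|^p$. Let $M(s,t)$ be the difference quotient of $\varphi'$ between $s$ and $t$, with $M(s,s)=\varphi''(s)$ for $s\ne0$. Estimates of the following kind are familiar from the $p$-Laplacian [15] and from $\ell_p$ regression [16].

**Lemma 2.2.** *With $c_0=\lambda p/2$, and whenever the quotients are defined,*
$$c_0\theta(|s|+|t|)^{\theta-1}\le M(s,t)\le2c_0(|s|+|t|)^{\theta-1}, \tag{4}$$
$$M(s,t)(t-s)^2\le CM(s,s')\big[(t-s)^2+(s'-s)^2\big]. \tag{5}$$
*An exact step on (1) satisfies $E_k-E_{k+1}\ge\frac\theta4\langle y_k,s_k\rangle$. Hence it satisfies (2) for $\rho\le\theta/4$.*

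*Proof.* The left side of (4) is a lower bound for $\varphi''$ between $s$ and $t$. For the right side, use $M\le c_0\max\{|s|,|t|\}^{\theta-1}$ if $st\ge0$, and $M=c_0(|s|^\theta+|t|^\theta)/(|s|+|t|)$ otherwise.

By (4), $M(s,t)\asymp\Gamma(|t-s|)$ with $\Gamma(z)=(|s|+z)^{\theta-1}$. Since $\Gamma$ decreases and $z^2\Gamma(z)$ increases, (5) follows.

The lower bound on $\varphi''$ and the upper bound on $M$ give
$$\varphi(s)-\varphi(t)-\varphi'(t)(s-t)\ge\tfrac\theta4M(s,t)(s-t)^2 .$$
The quadratic part of $f$ satisfies the corresponding relation with factor $\frac12$. Add these and use $\langle g_{k+1},s_k\rangle=0$. ∎

## 3 Slow convergence of the MPRP method

On each level set, $\nabla f$ is $\theta$-Hölder continuous and $f$ is $m$-strongly convex for some $m>0$. Therefore
$$\tfrac m2\|x_k-x^*\|^2\le E_k\le\tfrac1{2m}\|g_k\|^2. \tag{6}$$
The standard descent argument gives the following guarantee.

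**Proposition 3.1.** *Every infinite run on (1) that satisfies (2) and (3) obeys $E_k^{-\gamma}\ge E_0^{-\gamma}+ck$. The constant $c$ is uniform for starting points in a fixed level set. In particular, $E_k=O(k^{-2(p-1)/(2-p)})$.*

*Proof.* The curvature condition gives $(1-\sigma)\mu\|g_k\|\le\|y_k\|\le C\|s_k\|^\theta$. Thus
$$E_k-E_{k+1}\ge\rho\mu\|g_k\|\|s_k\|\ge c\|g_k\|^{1+1/\theta}\ge cE_k^{1+\gamma}.$$
By convexity of $t^{-\gamma}$, we get $E_{k+1}^{-\gamma}-E_k^{-\gamma}\ge\gamma E_k^{-1-\gamma}(E_k-E_{k+1})\ge c$. ∎

For the rest of this section, $n\ge2$ and the first coordinate is the only zero coordinate of $x^*$. Write $x-x^*=(u,v)\in\mathbb R\times\mathbb R^{n-1}$, $g_k=(a_k,w_k)$ and $e=(1,0)$. On a small level set, $h=f-\varphi(u)$ has an $L$-Lipschitz gradient, and $\nabla h(x^*)=0$.

Let $\phi_k\in[0,\pi/2]$ be the angle between $d_k$ and the hyperplane $u=0$, and set $\phi_{-1}=\pi/2-\phi_0$. Steps that stay transversal to this hyperplane are very short.

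**Lemma 3.2.** *Fix $\phi>0$. If $E_k>0$ is small and $\phi_{k-1},\phi_k\ge\phi$, then*
$$\|g_k\|\asymp\|w_k\|\asymp E_k^{1/2},\qquad\|s_k\|\le CE_k^{1/2+\gamma}.$$
*If an infinite MPRP run has $\phi_k\ge\phi$ for all large $k$, then*
$$E_k\asymp k^{-2(p-1)/(2-p)},\qquad\|g_k\|\asymp k^{-(p-1)/(2-p)}. \tag{7}$$

*Proof.* For $j=k,k+1$ we have $|a_j|\le\|w_j\|\cot\phi_{j-1}$. This follows from $g_j\perp d_{j-1}$, or from the definition of $\phi_{-1}$ when $j=0$. Together with $\|w_j\|\le L\|x_j-x^*\|$ and (6), it gives $\|g_j\|\asymp\|w_j\|\asymp E_j^{1/2}$.

Next, $|\varphi'(u_j)|\le|a_j|+L\|x_j-x^*\|\le CE_k^{1/2}$, so $|u_j|\le CE_k^{1/(2\theta)}=CE_k^{1/2+\gamma}$. The bound on $s_k$ follows from $\|s_k\|\sin\phi_k=|u_{k+1}-u_k|$.

Consequently $E_k-E_{k+1}\le\|g_k\|\|s_k\|\le CE_k^{1+\gamma}$. For small $E_k$ this gives $E_{k+1}^{-\gamma}\le E_k^{-\gamma}+C$. Combining this with Proposition 3.1 proves (7). ∎

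**Theorem 3.3.** *Let $n\ge2$ and $\kappa>0$, and suppose the solution of (1) has exactly one zero coordinate. Every neighborhood of $x^*$ contains a nonempty open set of starting points from which MPRP with exact line search truncates every $d_k$, $k\ge1$, and satisfies (7).*

*Proof.* Take the points $x_0\ne x^*$ with $E_0$ below a small threshold and $|\phi_0-\delta/2|<\delta/8$. They form an open set. It is nonempty, because every small vector $g$ is the gradient of $f$ at a point near $x^*$, namely the minimizer of $f-\langle g,\cdot\rangle$.

Put $\varepsilon_k=E_k^\gamma$. Proposition 3.1 gives $\sum_k\varepsilon_k^2\le C\varepsilon_0$. The constants in the following induction do not depend on $x_0$. Let $n_j=(0,\hat w_j)$, and let $\Pi_j=\operatorname{span}\{e,n_j\}$, a plane that contains $g_j$. We prove that
$$w_j\ne0,\qquad|\phi_j-\delta/2|\le\delta/4,\qquad\langle\hat d_j,n_j\rangle<0,\qquad d_j\text{ is truncated if }j\ge1 .$$
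This holds for $j=0$. Assume it for all $j\le k$.

*The directions stay close to the planes.* Lemma 3.2 gives $\|w_{j+1}-w_j\|\le C\varepsilon_j\|w_j\|$ for $j\le k$. Hence $w_{k+1}\neq0$ and $\|n_{j+1}-n_j\|\le C\varepsilon_j$.

Let $o_j$ be the distance from $\hat d_j$ to $\Pi_{j+1}$, with $o_{-1}=0$. By Lemma 2.1(c), the distance from $\hat d_j$ to $\Pi_j$ is $o_{j-1}\cos\delta$. So $o_j\le o_{j-1}\cos\delta+C\varepsilon_j$, and Minkowski's inequality gives
$$\sum_{j\le k}o_j^2\le C\varepsilon_0. \tag{8}$$

*The new gradient.* The number $\langle\hat d_k,n_{k+1}\rangle$ has square $\cos^2\phi_k-o_k^2\ge c$ and lies within $C\varepsilon_k$ of a negative number. It is therefore negative.

Let $\xi$ and $\zeta$ be the first coordinates of $\hat d_k$ and $\hat g_{k+1}$. The relation $g_{k+1}\perp d_k$ now shows that $\xi\zeta>0$. The vector $\hat g_{k+1}$ and the normalized projection of $\hat d_k$ form an orthonormal basis of $\Pi_{k+1}$. Expanding $e$ in this basis gives $\zeta^2+\xi^2/(1-o_k^2)=1$. Thus
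$$|\xi|=\sin\phi_k,\qquad|\zeta|=\cos\phi_k+O(o_k^2).$$

*The next direction is truncated.* We have $\|y_k\|\ge\langle\hat d_k,y_k\rangle\ge\|g_k\|\sin\delta$, while the $v$-part of $y_k$ has norm $O(\varepsilon_k)\|g_k\|$. Since $\phi_k\le3\delta/4$,
$$\frac{\langle\hat g_{k+1},y_k\rangle}{\langle\hat d_k,y_k\rangle}=\frac{\zeta+O(\varepsilon_k)}{\xi+O(\varepsilon_k)}=\cot\phi_k+O(\varepsilon_0)>\cot\delta=\kappa .$$
So $d_{k+1}$ is truncated by Lemma 2.1(b).

Lemma 2.1(c) now gives $\langle\hat d_{k+1},n_{k+1}\rangle<0$ and $\phi_{k+1}=\delta-\phi_k+O(o_k^2)$. The same relation holds at all earlier steps. By (8), $|\phi_{k+1}-\delta/2|\le\delta/8+C\varepsilon_0\le\delta/4$. This completes the induction, and Lemma 3.2 gives (7). ∎

For $p=1.5$, these runs need order $1/\epsilon$ iterations to reach $\|g_k\|\le\epsilon$. The iterates depend continuously on $(A,b,x_0)$. So for each $N$, the lower bounds for $k\le N$, with halved constants, also hold on an open set of data.

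## 4 Convergence of the restarted algorithm

The slowdown is not a necessary price of condition (3), since RPRP satisfies (3) with the same $\mu$.

**Theorem 4.1.** *Let $f(x)=h(x)+\psi(\langle e,x\rangle)$ be convex and continuously differentiable, with $\|e\|=1$. Assume that:*

- *on $\{f\le f(x_k)\}$, $f$ is $m$-strongly convex and $\nabla h$ is $L$-Lipschitz;*
- *$\psi'$ is continuous, nondecreasing, convex on $(-\infty,0]$ and concave on $[0,\infty)$.*

*Let $\kappa>1$, $\mu=(1+\kappa^2)^{-1/2}$ and $\epsilon=\min\{(\kappa-1)/4,\ \mu^3/80\}$. Then RPRP with exact line search terminates within six more steps or satisfies*
$$E_{k+6}\le\frac{E_k}{1+\epsilon^2m^2/L^2}.$$

The factor depends neither on the dimension nor on the modulus of continuity of $\psi'$. The method does not know $e$.

*Proof.* Renumber so that $k=0$; we do not assume $d_0=-g_0$. Let $G=\min_{0\le j\le5}\|g_j\|>0$. If $L\|s_j\|>\epsilon G$ for some $j\le5$, then exact line search, strong convexity and (6) give
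$$E_0-E_6\ge\tfrac m2\|s_j\|^2\ge\epsilon^2m^2L^{-2}E_6,$$
as required. We therefore assume $L\|s_j\|\le\epsilon G$ for $0\le j\le5$ and derive a contradiction.

Put $u_j=\langle e,x_j\rangle$, $\xi_j=\langle e,\hat d_j\rangle$, $\Delta_j=\psi'(u_{j+1})-\psi'(u_j)$ and $\eta=2\epsilon/\mu\le\mu^2/40$. Then $y_j=\Delta_je+z_j$ with $\|z_j\|\le L\|s_j\|\le\epsilon G$. Since $\langle\hat d_j,y_j\rangle\ge\mu\|g_j\|$,
$$\xi_j\Delta_j\ge\tfrac\mu2\|g_j\|. \tag{9}$$

*Step 1: conjugate steps.* Let $d_j$ be conjugate, $1\le j\le5$. Then $|\xi_j\Delta_{j-1}|\le L\|s_{j-1}\|\le\epsilon G$. By (9) at $j-1$, this gives $|\xi_j|\le2L\|s_{j-1}\||\xi_{j-1}|/(\mu G)$. Using also (9) at $j$, we obtain
$$|\xi_j|\le\eta,\qquad|u_{j+1}-u_j|\le\eta|u_j-u_{j-1}|,\qquad|\Delta_{j-1}|\le\eta|\Delta_j|. \tag{10}$$
Since $\psi'$ is monotone, $u_{j+1}$ cannot lie between $u_{j-1}$ and $u_j$. So steps $j-1$ and $j$ move $u$ in the same direction.

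*Step 2: one of $d_1,d_2,d_3$ is conjugate.* Otherwise all three are negative gradients. By Lemma 2.1(b), $g_j\perp g_{j+1}$ and $\|g_{j+1}\|>\kappa\|g_j\|$ for $j=1,2$.

Let $\pi_j$ be the norm of the component of $\hat g_j$ orthogonal to $e$. Then $\kappa\pi_{j+1}\le\pi_j+\epsilon$ for $j=1,2$. Bessel's inequality for $e$ gives $\pi_2^2+\pi_3^2\ge1$.

The plane spanned by $g_1,g_2$ contains $y_1$, whose component orthogonal to $e$ has norm at most $\epsilon\|y_1\|$. The projection of $e$ on this plane therefore has squared norm at least $1-\epsilon^2$. This means $\pi_1^2+\pi_2^2\le1+\epsilon^2$. Hence $\kappa\le\sqrt{1+\epsilon^2}+\sqrt2\epsilon\le1+3\epsilon$, which is false.

*Step 3: a restart and a second conjugate step follow.* Let $d_i$ be conjugate, $1\le i\le3$. The hypotheses are invariant under $u\mapsto-u$, so assume $D=\Delta_i>0$. By (9) and (10), $\|g_i\|\le\mu D/20$. Hence
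$$\|g_{i+1}-De\|\le\tfrac{\mu D}{10},\qquad\|g_{i+2}-(D+\Delta_{i+1})e\|\le\tfrac{\mu D}{10}.$$
Condition (3) now forces $|\xi_{i+1}|\ge0.8\mu>\eta$. So $d_{i+1}$ is not conjugate, and $d_{i+1}=-g_{i+1}$.

From $g_{i+2}\perp g_{i+1}$ we get $0.9D\,|D+\Delta_{i+1}|\le0.11D^2$, so $|D+\Delta_{i+1}|\le D/8$. It follows that $\|g_{i+2}\|<\|g_{i+1}\|$, and $d_{i+2}$ is conjugate by Lemma 2.1(b).

*Step 4: the contradiction.* By Step 1,
$$u_{i-1}<u_i<u_{i+1},\qquad u_{i+3}<u_{i+2}<u_{i+1},\qquad|\Delta_{i+2}|>2D>\Delta_{i-1}+\Delta_i .$$
Monotonicity of $\psi'$ gives $u_{i+3}<u_{i-1}$. Put $\ell=u_{i+1}-u_{i+3}$.

By (10), the intervals $[u_{i+3},u_{i+2}]$ and $[u_i,u_{i+1}]$ have length at most $\eta\ell$, and $\psi'$ rises by at least $D$ on each. The interval $[u_{i+2},u_i]$ between them has length at least $(1-2\eta)\ell$, and $\psi'$ rises on it by at most $D/8$.

Thus the mean of $\psi''$ on the middle interval is smaller than on both outer intervals. This is impossible, because $\psi''$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. ∎

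**Corollary 4.2.** *If $\kappa>1$ and the solution of (1) has at most one zero coordinate, RPRP with exact line search converges linearly from every starting point.*

*Proof.* In an infinite run, $x_k\to x^*$ by Proposition 3.1. On a small level set, Theorem 4.1 applies with $\psi=\varphi$. If no coordinate of $x^*$ is zero, take $\psi=0$. ∎

## 5 Performance of the compared NCG methods in two variables

Let $n=2$, and let $B_k$ be symmetric positive definite with $y_k=B_ks_k$. Then $B_k^{-1}g_{k+1}$ is orthogonal to $y_k$, and so is a conjugate direction. Since the latter is a descent direction,
$$\text{a conjugate }d_{k+1}\text{ is a positive multiple of }-B_k^{-1}g_{k+1}. \tag{11}$$

### 5.1 The PRP, PRP+ and PRP-Y methods

**Theorem 5.1.** *On every instance of (1) with $n=2$, PRP, PRP+ and PRP-Y with exact line search converge linearly from every starting point.*

*Proof.* Consider an infinite run. Convergence follows from an argument of Powell [13]. Strong convexity gives $s_k\to0$, so $y_k\to0$. If $\|g_k\|$ were bounded away from zero, then $\beta_k\to0$ and $d_k$ would be bounded. This would give $\|g_k\|^2=\langle d_k,y_k\rangle\to0$, a contradiction. By (6) and monotonicity of $E_k$, we have $x_k\to x^*$.

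For large $k$, put $B_k=A^TA+\operatorname{diag}_i M(x_{k,i},x_{k+1,i})$. This is well defined. Indeed, $x_{k,i}=x_{k+1,i}=0$ would imply $x_i^*=0$, and the search line would pass through $x^*$.

Let $d_{k+1}$ be conjugate, and put $z=B_k^{-1}g_{k+1}$ and $N^2=\langle g_{k+1},z\rangle$. By (11), convexity and (5), every $\tau>0$ satisfies
$$E_{k+2}-E_{k+1}\le-\tau\langle\nabla f(x_{k+1}-\tau z),z\rangle\le-\tau N^2+C\big(\tau^2N^2+\langle y_k,s_k\rangle\big).$$
Taking $\tau=1/(2C)$ and using Lemma 2.2 gives $N^2\le C(E_k-E_{k+2})$.

Next, $\|x_{k+1}-x^*\|_{B_k}^2\le CE_{k+1}$. If $x_i^*\ne0$, the corresponding entry $M$ is bounded, and (6) applies. If $x_i^*=0$, then (4) gives $Mx_{k+1,i}^2\le C\varphi(x_{k+1,i})\le CE_{k+1}$. The last inequality holds because $f-\varphi(x_i)$ is convex and stationary at $x^*$.

Therefore $E_{k+1}\le\langle g_{k+1},x_{k+1}-x^*\rangle\le CNE_{k+1}^{1/2}$, and so
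$$E_{k+2}\le E_{k+1}\le CN^2\le C(E_k-E_{k+2}).$$
For PRP every direction after $d_0$ is conjugate. For PRP+ and PRP-Y at least one of any two consecutive directions is conjugate, by Lemma 2.1(b). Linear convergence follows. ∎

### 5.2 The MPRP method on separable functions

Let $f=\Psi(u)+\chi(v)$, where both terms are strictly convex, continuously differentiable and minimized at $0$. If $d_k$ is parallel to an axis, so is $y_k$. Then $\beta_k=0$, and the run ends by $x_{k+2}$. We exclude this case and define
$$r_k=|u_k|,\quad a_k=|\Psi'(u_k)|,\quad w_k=|\chi'(v_k)|,\quad t_k=\Big|\frac{d_{k,1}}{d_{k,2}}\Big|,\quad q_k=\frac{a_k/r_k}{w_k/|v_k|}.$$
From here on, $a_k$ and $w_k$ are absolute values. We call $t_k$ the *slope* of step $k$. Exact line search gives $w_{k+1}=t_ka_{k+1}$.

Take $B_k$ diagonal, with the difference quotients of $\Psi'$ and $\chi'$ over step $k$ as entries. Let $Q_k$ be the first entry divided by the second.

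The MPRP direction is a convex combination of the conjugate direction and the negative gradient. By (11), each step therefore starts with both $|u|$ and $|v|$ decreasing. Unless the step ends at the minimizer, exactly one coordinate changes sign. Put
$$P_k=t_k|v_k|/r_k,\qquad\text{so that}\quad P_k=t_{k-1}t_kq_k\quad(k\ge1).$$
If $P_k>1$, then $u$ changes sign, and we call the step *crossing*. If $P_k<1$, then $v$ changes sign, $r_{k+1}<(1-P_k)r_k$, and we call the step *closing*. If $P_k=1$, the run ends.

**Lemma 5.2.** *Suppose $Q_k>1$. If step $k$ is closing, then $d_{k+1}=-g_{k+1}$ and $t_{k+1}=1/t_k$. If step $k$ is crossing, then*
$$r_k+r_{k+1}=t_k(|v_k|-|v_{k+1}|), \tag{12}$$
*and $t_{k+1}$ is the smallest number satisfying*
$$t_{k+1}\ge\frac1{Q_kt_k}=\frac{w_k-w_{k+1}}{a_k+a_{k+1}},\qquad\arctan t_k+\arctan t_{k+1}\ge\delta. \tag{13}$$
*Equality in the first condition means that step $k+1$ is conjugate, and equality in the second that it is truncated.*

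*Proof.* Since $g_{k+1}\perp s_k$, the number $\langle g_{k+1},B_ks_k\rangle$ has the sign of $(Q_k-1)\Psi'(u_{k+1})(u_{k+1}-u_k)$. So $\beta_k^{\rm PRP}$ is negative after a closing step and positive after a crossing step.

For a crossing step, (12) is the definition of $t_k$. The directions $d_k,d_{k+1}$ have $v$-components of equal sign and $u$-components of opposite sign. The angle between them is thus $\arctan t_k+\arctan t_{k+1}$. The conjugate direction is orthogonal to $y_k$, so its slope is the quotient displayed in (13). By Lemma 2.1(b), MPRP turns through the larger of the conjugate angle and $\delta$. ∎

The quotient in (13) is less than $w_k/a_k=t_{k-1}$. Consequently, when $Q_{k-1},Q_k>1$,
$$t_{k+1}\le t_{k-1}\quad\text{if steps $k-1$ and $k$ are crossing.} \tag{14}$$
Equality holds if step $k$ is truncated, and then step $k+1$ is truncated too.

Our first application shows that Theorem 4.1 has no counterpart for MPRP, with any rate.

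**Proposition 5.3.** *Let $\kappa>0$, and let $\epsilon_k$ decrease strictly to $0$. There are a function $f=\frac12(u^2+v^2)+\psi(u)$, with $\psi$ as in Theorem 4.1, and a starting point such that MPRP with exact line search has $E_k\ge\epsilon_k^2/2$ for all $k$.*

*Proof.* Put $\tau=\tan(\delta/2)<1$ and $\Phi(y)=\sum_jc_j\max\{y-\epsilon_j/\tau,0\}$. Choose $c_j>0$ so small that $\sum_jc_j\le\tau^2/2$ and $\Phi(\epsilon_k/\tau)\le\tau(\epsilon_k-\epsilon_{k+1})/2$ for all $k$. Then $\Phi$ is a convex increasing bijection of $[0,\infty)$.

Define $\Psi'(u)=\operatorname{sign}(u)\Phi^{-1}(|u|)$ and $\psi=\Psi-u^2/2$. This $\psi$ is admissible, and $Q_k,q_k\ge2/\tau^2$.

Start with $v_0=\epsilon_0$ and $u_0=\Phi(\tau v_0)$. Then $t_0=\tau$ and $P_0>1$. By induction, (13) gives $t_k=\tau$ and $P_k=\tau^2q_k>1$ for all $k\ge1$. Since $r_k,r_{k+1}\le\Phi(v_k/\tau)$, equation (12) gives
$$v_{k+1}\ge v_k-\tfrac2\tau\Phi(v_k/\tau).$$
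The right side is nondecreasing in $v_k$, so $v_k\ge\epsilon_k$ by induction. ∎

### 5.3 The MPRP method on the regression problem

**Theorem 5.4.** *Let $n=2$, let the columns of $A$ be orthogonal, and suppose the solution of (1) has exactly one zero coordinate. Let $1+\log_52<p<2$ and $\kappa>1$. Then every infinite run of MPRP with exact line search is truncated at all large steps and satisfies (7).*

An example is $A=I$, $b=(0,1)^T$, with any $\lambda>0$. Infinite runs exist by Theorem 3.3.

*Proof.* Say $x_1^*=0$, and put $(u,v)=x-x^*$. Then $f$ is separable, and $\chi$ is smooth near $0$. Multiplying $f$ by a positive constant does not change the iterates, so assume $\chi''(0)=1$. Proposition 3.1 gives $x_k\to x^*$. Hence $Q_k\to\infty$ and, for a fixed $c_1>0$,
$$a_k=c_1r_k^\theta\big(1+O(r_k^{1-\theta})\big),\qquad w_k=|v_k|\big(1+O(|v_k|)\big),\qquad q_k\sim c_1r_k^{\theta-1}\to\infty .$$
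If step $k$ is crossing, then (13) gives
$$P_{k+1}\ge\frac{q_{k+1}}{Q_k}=\frac{1+r_k/r_{k+1}}{1+a_k/a_{k+1}}\big(1+O(|v_k|)\big), \tag{15}$$
with equality on the left if step $k+1$ is conjugate. All limits below are along sequences of iterations tending to infinity.

*Step 1: one late truncated crossing step suffices.* Let step $k$ be truncated and crossing. By (14), step $k+1$ is truncated and $t_{k+1}=t_{k-1}$. By (12), $r_{k+1}<(P_k-1)r_k$. Therefore
$$P_{k+1}=P_k\frac{q_{k+1}}{q_k}\ge(1-o(1))P_k(P_k-1)^{\theta-1}\ge(1-o(1))\,\theta^{-\theta}(1-\theta)^{\theta-1}>1 .$$
By induction, all later steps are truncated and crossing, and their slopes take at most two positive values. Lemma 3.2 then gives (7).

We now suppose, for a contradiction, that

**(H)** no sufficiently late step is both truncated and crossing.

Under (H), a crossing step that follows a crossing step is conjugate.

*Step 2: if $t_{k-1}\to0$ and step $k$ is crossing, then step $k+1$ is crossing and $t_k\to\infty$.* Lemma 5.2 gives $\liminf t_k\ge\tan\delta$. Thus $a_{k+1}/a_k<t_{k-1}/t_k\to0$, so $r_{k+1}=o(r_k)$ and $Q_k\sim q_k$. By (15), step $k+1$ is crossing, and so $t_{k+1}=1/(Q_kt_k)\to0$. Moreover,
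$$r_{k+2}<t_{k+1}|v_{k+1}|\sim a_{k+1}/Q_k=o(r_k).$$
Hence $Q_{k+1}/Q_k\to\infty$ and $q_{k+2}/Q_k\to\infty$.

Suppose $t_k$ is bounded on a subsequence. Then $1/(Q_{k+1}t_{k+1})=t_kQ_k/Q_{k+1}\to0$, so step $k+2$ is truncated and $t_{k+2}\to\tan\delta$. But $P_{k+2}=t_{k+2}q_{k+2}/(Q_kt_k)\to\infty$, contrary to (H).

*Step 3: cycles.* There are infinitely many closing steps. Otherwise the slopes would be bounded by (14), while $t_kt_{k+1}=1/Q_k\to0$, contrary to Step 2.

The late part of the run therefore splits into *cycles*. Each begins with a steepest descent step, which is crossing, and ends with the next closing step. Within a cycle we number the steps $0,\dots,j$, and let the numbering continue into the next cycle.

Put $T=t_0=a_0/w_0$. The next cycle has initial slope $T'=1/t_j$. From $P_j<1$ and (13),
$$q_jt_{j-1}<T'\le Q_{j-1}t_{j-1}. \tag{16}$$

Consider cycles with $T$ bounded away from zero, and put $z=T^{-2}$. Since $a_1<za_0$, we have $r_1=O(r_0)$. Then (12) gives $|v_1|=|v_0|(1-O(1/q_0))$. Hence
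$$a_1\sim za_0,\qquad r_1\sim z^{1/\theta}r_0,\qquad Q_0\sim q_0\frac{1+z}{1+z^{1/\theta}}. \tag{17}$$
If $j\ge2$, then $t_1=1/(Q_0T)\to0$ and $r_2<t_1|v_1|\sim a_1/Q_0=O(r_0)$. So $w_2=t_1a_2=O(w_0/q_0)$, and (12) gives $r_1+r_2\sim a_1/Q_0$. That is,
$$\frac{r_2}{r_0}=R(z)+o(z),\qquad R(z)=\frac{z-z^{1/\theta}}{1+z}. \tag{18}$$

*Step 4: the three ranges of $T$.*

(a) *If $T\to0$, then $T'=O(1)$ and $T'/T\to\infty$.* By (14), the even-numbered slopes of the cycle are at most $T$. If $j$ were even, Step 2 with $k=j-1$ would make step $j$ crossing. So $j$ is odd. Now (13) and (14) give
$$\tan\delta-o(1)\le t_j\le t_1\le\max\{1/(Q_0T),\ \tan\delta\},$$
which proves both claims.

(b) *If $T\to\infty$, then $\theta\ge\frac12$, $j=2$ and $T'\sim T^{1-2\theta}$.* By (15) and (17), $j\ge2$. By (18), $r_2\sim zr_0$ and $a_2\sim z^\theta a_0$. Thus $Q_1\sim q_2$, and the conjugate slope for step 2 is
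$$\frac1{Q_1t_1}=\frac{w_1-w_2}{a_1+a_2}\sim T^{2\theta-1}.$$
If $\theta<\frac12$, step 2 is truncated and $P_2=t_1t_2q_2\to\infty$, contrary to (H).

So $\theta\ge\frac12$. Since $\tan\delta<1$, step 2 is conjugate. We have $a_1/a_2\sim T^{2\theta-2}\ge1/T$, whereas $r_1/r_2=o(a_1/a_2)$ and $|v_1|\sim a_0/T=o(1/T)$. By (15), $P_2<1$. This proves (b).

(c) *If $T\to T_*\in(0,\infty)$, then $j\le2$. If $j=2$ along the sequence, then $T_*>\sqrt2$ and every cluster value of $T'$ lies in $(0,T_*)$.*

If $j\ge3$, then $t_1\to0$ and $t_2\le T$, contrary to Step 2. Now let $j=2$, and write $z=T_*^{-2}$ and $\omega=1/\theta$. The assumption on $p$ says that $2^\omega<5$.

Since $P_2<1$, (15) forces $\lim r_2/r_1\ge1$. By (17) and (18), this reads $z^{1-\omega}\ge2+z$. The inequality fails for $z\ge\frac12$, so $T_*>\sqrt2$.

In (16), the lower bound $q_2/(Q_0T)$ stays away from zero. The upper bound $(a_1+a_2)/(w_1-w_2)$ tends to $T_*(z+R(z)^\theta)$. It remains to show that $z+R(z)^\theta<1$, or equivalently
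$$W(z,\omega)=(1+z)(1-z)^\omega+z^\omega-z>0 .$$
The function $W$ decreases strictly in $\omega$. At $\omega_*=\log_25$ we have $W(\frac12,\omega_*)=0$. On $(0,\frac12]$ we also have $\partial_zW(z,\omega_*)\le\omega_*2^{1-\omega_*}-1<0$. This proves (c).

*Step 5: cycles with $T\to T_*\in(0,\infty)$ cannot have $j=1$.* Suppose they do. By (16) and (17), $T'\asymp q_1\to\infty$. Since $r_2<r_1$, also $T'=O(q_2)$. Passing to the following cycles and renumbering, we obtain cycles with
$$T\to\infty,\qquad T=O(q_0).$$
By (b), $\theta\ge\frac12$ and $j=2$. For any cycle of type (b), the closing step gives $r_3<r_2$ and $|v_3|<T'r_2$, and then (12) gives $r_4<T'^2r_2$.

Suppose first that $\theta>\frac12$. Then $t_3=T'\to0$ and $r_3,r_4=o(r_0)$. Hence $T'Q_3$ and $T'q_4$ are at least $cT^{1-2\theta}q_0\ge cT^{2-2\theta}\to\infty$. So step 4 is truncated and crossing, contrary to (H).

The case $\theta=\frac12$, that is $p=1.5$, needs one more order of accuracy. By (b), the next cycles have $T\to1$, and by (c) they have $j=1$. Their step 1 is conjugate, since $\tan\delta<1$. By (15) and (17), $P_1\to1$. Thus $r_2=o(r_1)$ and $T'\sim q_1=o(q_2)$. Passing to the following cycles once more, we have
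$$T\to\infty,\qquad T=o(q_0).$$

Write $\doteq$ for equality up to a factor $1+o(1/T)$. For $0\le i\le4$, both $\sqrt{r_i}=O(1/q_0)$ and $|v_i|$ are $o(1/T)$. Therefore $a_i\doteq c_1\sqrt{r_i}$ and $w_i\doteq|v_i|$. The estimates of Step 3 now give, in turn,
$$w_1\doteq\frac{a_0}T,\quad a_1\doteq\frac{a_0}{T^2},\quad r_1\doteq\frac{r_0}{T^4},\quad Q_0\doteq\frac{a_0}{r_0},\quad r_2\doteq r_1+r_2\doteq\frac{r_0}{T^2},\quad a_2\doteq\frac{a_0}T .$$
Hence $T'=(a_1+a_2)/(w_1-w_2)\doteq1+1/T$.

Put $X=a_4/a_3$. Since $X<T'^{-2}$, we have $1-X\ge(2-o(1))/T$. By (15),
$$P_4\ge\frac{q_4}{Q_3}\doteq\frac{1+X^{-2}}{1+X^{-1}}=1+\frac{1-X}{X(1+X)}\ge1+\frac{1-o(1)}T .$$
So step 4 is crossing. The cycles that begin at step 3 thus have initial slope tending to $1$ and $j\ge2$. This contradicts (c).

*Step 6: conclusion.* Let $\Lambda$ be the set of cluster values in $(0,\infty)$ of the initial slopes $T$ of all cycles.

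Suppose $\Lambda$ is empty. Then every late $T$ is very small or very large. By (a) and (b), $T'$ is bounded, so the whole sequence tends to zero. This contradicts $T'/T\to\infty$ in (a).

Thus $\Lambda$ is nonempty, and it is closed in $(0,\infty)$. By Step 5 and (c), it lies in $(\sqrt2,\infty)$, so it has a least element. Step 5 and (c) then give a smaller element of $\Lambda$. This contradiction refutes (H), and Step 1 completes the proof. ∎

The table summarizes the results for $A=I$, $b=(0,1)^T$, $p=1.5$ and $\kappa=10$ with exact line search. The counts hold for every infinite run, with constants that depend on the run.

| Method | PRP | PRP+ and PRP-Y | MPRP | RPRP |
|---|---|---|---|---|
| Enforces (3) | no | no | yes | yes |
| Iterations to reach $\lVert g_k\rVert\le\epsilon$ | $O(\log\frac1\epsilon)$ | $O(\log\frac1\epsilon)$ | $\Theta(\frac1\epsilon)$ | $O(\log\frac1\epsilon)$ |

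## 6 Conclusion

Adequate descent and the Wolfe conditions guarantee the rate $k^{-2(p-1)/(2-p)}$ on problem (1). For MPRP with exact steps, no choice of $\kappa$ improves this guarantee on any instance with $n\ge2$ and exactly one zero coordinate in its solution. For $\kappa>1$, enforcing the same condition by a restart gives linear convergence on all of these instances.

We have not analyzed the steps returned by the interpolation line search of [1], or solutions with several zero coordinates when $n\ge3$. We have not shown that the starting points of terminating runs in Theorem 5.4 form a null set, nor that its restriction on $p$ is necessary. The constants in (7) can be small, so the slow phase may begin only at high accuracy.
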